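\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{defi}[teor]{Definition}
\newtheorem{ej}[teor]{Example}
\newtheorem{rem}[teor]{Remark}
\newtheorem{dyn}[teor]{Definition and Notation}
\newtheorem{main}[teor]{Main Theorem}
\newtheorem{Reminder}[teor]{Reminder}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\PP{\mathbb P}
\newcommand\F{\mathcal F}
\newcommand\X{\underline{X}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator\rk{rank}
\DeclareMathOperator\ev{ev}
\DeclareMathOperator\vol{vol}
\DeclareMathOperator\re{Re}

\title[The Hankel defect]{The Hankel defect of the modified moment matrix:
extending and improving M\"oller's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

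\begin{document}

\begin{abstract}
L\'opez Quijorna proved that a measure has a Gaussian quadrature rule of degree
$2d+1$ exactly when its modified moment matrix is a generalized Hankel matrix.
We ask how large the rank of a correction must be to make this matrix Hankel. Let
$r_d$ be the number of monomials of degree $d$ in $n\geq2$ variables. We prove
that this rank is at least $(\frac12-o(1))r_d$ for every convex body and every
weight on it that is positive almost everywhere. Hence M\"oller's lower bound for
the number of nodes of a quadrature rule, with its first two asymptotic terms,
remains true when central symmetry is replaced by convexity. The constant
$\frac12$ is attained on the square. For the Gaussian weight and for the ball we
raise it to $\frac23$. This improves the second term of M\"oller's bound in every
dimension, and exceeds anything that the commutator bound for the truncated GNS
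operators can give. The bounds hold for rules with weights of arbitrary sign.
\end{abstract}

\maketitle

\section{Notation}

We fix $n\geq2$ and write $\X=(X_1,\ldots,X_n)$. The real and complex polynomials
of degree at most $k$ form the spaces $\R[\X]_k$ and $\C[\X]_k$, and $\F_k$ is
the space of complex forms of degree $k$. We put
\[
s_k:=\dim\R[\X]_k=\binom{k+n}{n},\qquad r_k:=\dim\F_k=\binom{k+n-1}{n-1}.
\]
For a polynomial $p$, we obtain $\bar p$ by conjugating its coefficients. A convex
body is a compact convex subset of $\R^n$ with interior points. All measures on
$\R^n$ are positive Borel measures with finite moments whose support has interior
points. We call $\mu$ \emph{positive on} a convex body $K$ if it is supported in
$K$ and the density of its absolutely continuous part is positive almost
everywhere on $K$.

A \emph{rule of degree $2d+1$} for $\mu$ consists of nodes
$a_1,\ldots,a_N\in\R^n$ and weights $\lambda_1,\ldots,\lambda_N\in\R$ with
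$\int p\,d\mu=\sum_i\lambda_ip(a_i)$ for all $p\in\R[\X]_{2d+1}$. The weights may
be negative and the nodes may lie anywhere. The least possible $N$ is denoted by
$N_d(\mu)$. In asymptotic statements $n$ and $\mu$ are fixed and the degree tends
to infinity.

\section{Introduction}

Let $L\in\R[\X]_{2d+2}^*$ be integration against $\mu$. Split its moment matrix
$M_L=(L(\X^{\alpha+\beta}))_{|\alpha|,|\beta|\leq d+1}$ into blocks by separating
the monomials of degree $d+1$ from the others. The modified moment matrix
$\widetilde{M_L}$ of \cite{LQ} differs from $M_L$ only in the last block:
\[
M_L=\left(\begin{array}{c|c}A_L&A_LW_L\\ \hline W_L^TA_L&C_L\end{array}\right),
\qquad
\widetilde{M_L}=\left(\begin{array}{c|c}A_L&A_LW_L\\ \hline
W_L^TA_L&W_L^TA_LW_L\end{array}\right).
\]
A matrix is generalized Hankel if its entry $(\alpha,\beta)$ depends only on
$\alpha+\beta$. L\'opez Quijorna \cite[Section 6]{LQ} proved that three properties
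are equivalent: $\widetilde{M_L}$ is generalized Hankel; the truncated GNS
multiplication operators $M_{L,1},\ldots,M_{L,n}$ commute; and $L$ has a Gaussian
quadrature rule, that is, a rule of degree $2d+1$ with $s_d$ nodes and positive
weights. She used the first property to certify optimality in Lasserre's
hierarchy. We ask by how much this property fails when it does fail.

\begin{defi}\label{defect}
The \emph{Hankel defect} of $\mu$ in order $d$ is
\[
\delta_d(\mu):=\min\bigl\{\rk(M_{\hat L}-\widetilde{M_L})\ \big|\
\hat L\in\R[\X]_{2d+2}^*,\ \hat L=L\text{ on }\R[\X]_{2d+1}\bigr\}.
\]
No positivity is required of $\hat L$.
\end{defi}

Thus $\delta_d(\mu)$ is the least rank of a change in the last block that turns
$\widetilde{M_L}$ into a generalized Hankel matrix. We will see in Proposition
\ref{chain} that
\begin{equation}\label{eqchain}
N_d(\mu)\ \geq\ s_d+\delta_d(\mu)\ \geq\
s_d+\tfrac12\max_{i,j}\rk[M_{L,i},M_{L,j}].
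\end{equation}
The inequality between the outer terms is the commutator bound of M\"oller, Xu
and Putinar \cite{Mo,Xu94,Pu,LQ}. To use it one has to know the commutators. For
centrally symmetric weights M\"oller \cite{Mo} proved the explicit bound
\begin{equation}\label{moller}
N_d(\mu)\geq 2(r_d+r_{d-2}+r_{d-4}+\cdots)-1=s_d+\bigl(\tfrac12+o(1)\bigr)r_d .
\end{equation}
We state our two results here. The first removes the symmetry from
\eqref{moller}.

\begin{teor}\label{A}
Let $K\subseteq\R^n$ be a convex body and let $\mu$ be positive on $K$. Then
\[
\delta_d(\mu)\geq\bigl(\tfrac12-o(1)\bigr)r_d
\qquad\text{and}\qquad
N_d(\mu)\geq s_d+\bigl(\tfrac12-o(1)\bigr)r_d .
\]
\end{teor}
\begin{proof}
Combine Main Theorem \ref{mainthm} with Proposition \ref{chain}.
\end{proof}

The constant $\frac12$ is best possible for $n=2$, and convexity cannot be
dropped; see Examples \ref{square} and \ref{deltoid}. The second result improves
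\eqref{moller} for the classical radial weights.

\begin{teor}\label{B}
Let $\mu$ be one of the following measures:
\begin{enumerate}[label=(\alph*)]
\item $e^{-|x|^2}dx$ on $\R^n$;
\item $(1-|x|^2)^\lambda dx$ on the unit ball of $\R^n$, where $\lambda>-1$;
\item for $n=2$, any rotation invariant measure that is positive on the unit disc.
\end{enumerate}
Then
\[
\delta_d(\mu)\geq\bigl(\tfrac23-o(1)\bigr)r_d
\qquad\text{and}\qquad
N_d(\mu)\geq s_d+\bigl(\tfrac23-o(1)\bigr)r_d .
\]
In the cases (a) and (b) the term $o(1)$ is $O(d^{-1/2})$.
\end{teor}
\begin{proof}
Combine Theorem \ref{radial} with Proposition \ref{chain}.
\end{proof}

The commutators in \eqref{eqchain} have rank at most $r_d$ for every measure. So
for these weights the second inequality in \eqref{eqchain} is strict, by at least
$(\frac16-o(1))r_d$.

Let us compare these results with earlier work. Without central symmetry,
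M\"oller's count was known for special weights with explicit recurrence
coefficients, notably the Jacobi weights on a triangle \cite{BS,BSX}. For some
radial weights in the plane it had been improved by one node; see \cite{VC} and
the account in \cite[Section 8]{RS}. For rules with \emph{positive} weights, Huang
\cite[Part IV]{Hu} recently obtained obstructions already in the leading term,
from tiling and packing properties of a local spectral body. Where they apply,
they are stronger than our bounds for such rules. They rest on positivity and do
not estimate $\delta_d$. Low rank corrections by Hankel matrices have long been
used to construct rules \cite{Xu94,Xu18,ABM}. Here we bound their rank from
below.

Both proofs start from the fact that a Hankel form takes the same value at $pq$
and at $\bar pq$, for all complex forms $p$ and $q$. In Section 3 we turn this
into a lower bound for the defect. In Section 4 we describe $M_L-\widetilde{M_L}$,
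up to subexponential factors, by a function on complex projective space. We use
convexity to show that the Monge--Amp\`ere measure of this function gives no mass
to the real points. Section 5 deduces the Main Theorem with the help of a theorem
of Berman and Boucksom \cite{BB}. Section 6 treats radial weights by counting
eigenvalues, and Section 7 contains examples.

\section{Formulation of the problem}

\begin{dyn}\label{inner}
For $g\in\F_k$ let $P_g$ be the unique element of $g+\C[\X]_{k-1}$ that is
orthogonal to $\C[\X]_{k-1}$ in $L^2(\mu)$. We equip $\F_k$ with the inner product
and norm
\[
\langle g,h\rangle:=\int P_g\overline{P_h}\,d\mu,\qquad
\|g\|=\min_{p\in\C[\X]_{k-1}}\|g-p\|_{L^2(\mu)}.
\]
Note that $\|\bar g\|=\|g\|$. A \emph{Hankel form} on $\F_k$ is a Hermitian form
$H(g,h)=\ell(g\bar h)$, where $\ell:\F_{2k}\to\C$ is linear and real on real
forms.
\end{dyn}

For $k=d+1$, the Gram matrix of $\langle\,\cdot\,,\cdot\,\rangle$ in the monomial
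basis is the Schur complement $C_L-W_L^TA_LW_L$. If $\hat L$ is as in Definition
\ref{defect}, then only the last block of $M_{\hat L}-\widetilde{M_L}$ can be
nonzero. This block is the matrix of $\langle\,\cdot\,,\cdot\,\rangle-H$, where
$H$ is the Hankel form of $\ell=L-\hat L$. Every Hankel form arises in this way.
Therefore
\begin{equation}\label{reform}
\delta_d(\mu)=\min\bigl\{\rk(\langle\,\cdot\,,\cdot\,\rangle-H)\ \big|\
H\text{ is a Hankel form on }\F_{d+1}\bigr\}.
\end{equation}

\begin{prop}\label{chain}
The inequalities \eqref{eqchain} hold, and $\rk[M_{L,i},M_{L,j}]\leq r_d$.
\end{prop}
\begin{proof}
Given a rule of degree $2d+1$, put $\hat L:=\sum_{i=1}^N\lambda_i\ev_{a_i}$. Then
$M_{\hat L}$ is a sum of $N$ matrices of rank at most one. Since $A_L$ is
invertible, taking the Schur complement gives
\[
N\geq\rk M_{\hat L}=s_d+\rk(M_{\hat L}-\widetilde{M_L})\geq s_d+\delta_d(\mu).
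\]
The operator $M_{L,i}$ on $\R[\X]_d$ is multiplication by $X_i$ followed by the
orthogonal projection of $L^2(\mu)$ onto $\R[\X]_d$. If $p,q\in\R[\X]_d$ have the
homogeneous parts $g,h$ of degree $d$, then $X_ip=M_{L,i}p+P_{X_ig}$. Hence
$L(M_{L,i}p\cdot M_{L,j}q)=L(X_iX_jpq)-\langle X_ig,X_jh\rangle$, and
\[
L([M_{L,i},M_{L,j}]p\cdot q)=\langle X_ig,X_jh\rangle-\langle X_jg,X_ih\rangle .
\]
The right hand side depends only on $g$ and $h$, so its rank is at most $r_d$. It
does not change if we subtract a Hankel form from the inner product. By
\eqref{reform} its rank is therefore at most $2\delta_d(\mu)$.
\end{proof}

The commutators compare multiplications by linear forms. The defect also controls
multiplications by forms of any degree.

\begin{lem}\label{conj}
Let $m+j=d+1$ and $p\in\F_m$. Suppose that $U\subseteq\F_j$ is a subspace with
$\|\bar pq\|<\|pq\|$ for all $q\in U\setminus\{0\}$. Then
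$\delta_d(\mu)\geq\dim U$.
\end{lem}
\begin{proof}
Consider on $\F_j$ the Hermitian form
$D(q,q'):=\langle pq,pq'\rangle-\langle\bar pq,\bar pq'\rangle$. Every Hankel form
satisfies
\[
H(pq,pq')=\ell(p\bar p\,q\overline{q'})=H(\bar pq,\bar pq').
\]
So $\rk D\leq2\delta_d(\mu)$ by \eqref{reform}. The form $D$ is positive definite
on $U$. As $D(\bar q,\bar q)=-D(q,q)$, it is negative definite on $\bar U$. Thus
$\rk D\geq2\dim U$.
\end{proof}

We will take $m$ proportional to $d$ and make the ratio of the two norms
exponentially large. It is then enough to know the norms up to factors $e^{o(d)}$.

\section{Leading forms on a convex body}

In this section and the next, $K$ is a convex body and $\mu$ is positive on $K$.

\begin{dyn}
For $h\in\F_k$ let $\tau(h):=\min_{p\in\C[\X]_{k-1}}\max_K|h-p|$, with
$\tau(h)=|h|$ if $k=0$. This is a norm on each $\F_k$, and
$\tau(gh)\leq\tau(g)\tau(h)$. For $c\in\C^n$ we put
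\begin{align*}
\Phi(c)&:=\sup\bigl\{(|h(c)|/\tau(h))^{1/k}\ \big|\ k\geq1,\
h\in\F_k\setminus\{0\}\bigr\},\\
E(c)&:=\{\zeta c+\bar\zeta\bar c\mid\zeta\in\C,\ |\zeta|\leq1\}\subseteq\R^n,\\
\Psi(c)&:=\inf\{t>0\mid tK\text{ contains a translate of }E(c)\}.
\end{align*}
\end{dyn}

The set $E(c)$ is a possibly degenerate ellipse. We have
$\Phi(tc)=|t|\Phi(c)$ for $t\in\C\setminus\{0\}$. Since $sK+tK=(s+t)K$ for
$s,t>0$, the function $\Psi$ is a norm on the complex space $\C^n$. For real $x$
we have $E(x)=[-2x,2x]$, so the unit ball of $\Psi|_{\R^n}$ is $\frac14(K-K)$.

These objects come from pluripotential theory. The function $\log\Phi$ is the
Robin function of $K$, whose relation to $\tau$ is studied in \cite{Bl,BC}, and
inscribed ellipses are known to govern the extremal function of a convex body
\cite{BLM}. We prove directly the properties that we need.

\begin{lem}\label{gauge}
Let $c,c'\in\C^n$, $x,y\in\R^n$ and $R\geq1$. Then:
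\begin{enumerate}[label=(\roman*)]
\item $\Phi(c+c')\leq\Phi(c)+\Psi(c')$, and in particular $\Phi\leq\Psi$;
\item $\Psi(x)\leq\Phi(x+iy)$;
\item $\Psi(x+iy)\leq\frac12\Psi(x+Ry)+\frac12\Psi(x-Ry)+\frac1{2R}\Psi(y)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) We may assume $\Phi(c)<\infty$. Take $s>\Phi(c)$ and $t>\Psi(c')$. After
scaling we may suppose $s+t=1$, and we must show $\Phi(c+c')\leq1$. Choose
$a\in\R^n$ with $a+E(c')\subseteq tK$. Let $h\in\F_k$, and let
$P\in h+\C[\X]_{k-1}$ satisfy $\max_K|P|=\tau(h)$. For $0\leq j\leq k$ let
$P_j(\X)$ be the coefficient of $\zeta^j$ in the Laurent polynomial
\[
P(s\X+a+\zeta c'+\zeta^{-1}\overline{c'}).
\]
For $\X\in K$ and $|\zeta|=1$ the argument lies in $sK+tK=K$. Hence
$|P_j|\leq\tau(h)$ on $K$. The degree of $P_j$ is at most $k-j$, and its
homogeneous part $h_j$ of degree $k-j$ is the coefficient of $\zeta^j$ in
$h(s\X+\zeta c')$. So $\tau(h_j)\leq\tau(h)$, and since $\Phi(c/s)\leq1$,
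\[
|h(c+c')|=\Bigl|\sum_{j=0}^kh_j(c/s)\Bigr|\leq(k+1)\tau(h).
\]
Applying this to the powers of $h$ and taking roots removes the factor $k+1$.

(ii) Let $u\neq0$ be a real linear form and $w:=\max_Ku-\min_Ku$. The monic
Chebyshev polynomial of the interval $u(K)$ shows $\tau(u^k)\leq2(w/4)^k$. Letting
$k\to\infty$ we get $|u(x)|\leq|u(x+iy)|\leq\Phi(x+iy)\,w/4$. As $w/4$ is the
maximum of $u$ on $\frac14(K-K)$, the claim follows.

(iii) For real $s,t$ we have
\[
\sqrt{s^2+t^2}\leq\max\{|s|,R|t|\}+\frac{|t|}{2R}
=\frac{|s+Rt|}2+\frac{|s-Rt|}2+\frac{|t|}{2R}.
\]
With $s=u(x)$ and $t=u(y)$ this is an inequality between support functions. It
says that
\[
E(x+iy)\subseteq\tfrac12E(x+Ry)+\tfrac12E(x-Ry)+\tfrac1{2R}E(y).
\]
Now place a translate of each of the three segments in a multiple of $K$, and add
the three inclusions.
\end{proof}

By (i) the function $\Phi$ is finite and Lipschitz. By (ii), applied to $c$ and to
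$ic$, it is positive for $c\neq0$. On $\C^n\setminus\{0\}$ the function $\log\Phi$
is continuous and a supremum of plurisubharmonic functions, so it is
plurisubharmonic.

\begin{dyn}
For $h\in\F_k$ the quotient $|h|/\Phi^k$ is a continuous function on
$\PP:=\PP^{n-1}(\C)$. We denote its maximum by $|h|_\Phi$. We write $\omega$ for
the Monge--Amp\`ere measure of $\log\Phi$ on $\PP$, normalized to have mass one.
In each affine chart $\{c_i=1\}$ it is a constant multiple of
$(dd^c\log\Phi)^{n-1}$.
\end{dyn}

\begin{Reminder}\label{tools}
We use three classical results.
\begin{enumerate}[label=(\alph*)]
\item (Brudnyi and Ganzburg \cite{BG}.) Let $0<\gamma<1$ and let $K'\subseteq K$
be measurable with $\vol K'\geq(1-\gamma)\vol K$. If $T_k$ is the Chebyshev
polynomial, then every $P\in\R[\X]_k$ satisfies
\[
\max_K|P|\leq T_k\Bigl(\frac{1+\gamma^{1/n}}{1-\gamma^{1/n}}\Bigr)\sup_{K'}|P|.
\]
The same follows for complex $P$ by considering $\re(e^{i\vartheta}P)$.
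\item (Holomorphic functional calculus \cite[Chapter I, \S4]{Bo}.) Let
$\mathcal B$ be a commutative unital Banach algebra and $V\subseteq\C^n$ an open
set containing the joint spectrum of $b_1,\ldots,b_n\in\mathcal B$. There is a
unital homomorphism from the holomorphic functions on $V$ to $\mathcal B$ that
sends the coordinates to the $b_i$ and is continuous for locally uniform
convergence.
\item (Chern--Levine--Nirenberg inequality \cite[Chapter 3]{Kl}.) If $u$ is bounded
and plurisubharmonic on a ball $B(w,2t)\subseteq\C^m$, then
$\int_{B(w,t)}(dd^cu)^m\leq C\sup|u|^m$. By scaling, $C$ depends only on $m$.
\end{enumerate}
\end{Reminder}

The next lemma combines the Bernstein--Markov property of $\mu$ with a known
description of $\tau$ by the Robin function \cite{Bl}. We include a short proof.

\begin{lem}\label{equiv}
For every $\eps>0$ there is $C>0$ such that for all $k$ and all $h\in\F_k$
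\[
C^{-1}e^{-\eps k}|h|_\Phi\leq\|h\|\leq Ce^{\eps k}|h|_\Phi .
\]
\end{lem}
\begin{proof}
Choose $\gamma$ so small that the factor in \ref{tools}(a) is at most $e^{\eps k}$
for all $k$. Let $\rho$ be the density of the absolutely continuous part of $\mu$,
and choose $\beta>0$ with $\vol\{x\in K\mid\rho(x)<\beta\}\leq\frac\gamma2\vol K$.
If $\int|P|^2d\mu=1$, then the set where $\rho\geq\beta$ and
$|P|^2>2/(\beta\gamma\vol K)$ also has volume at most $\frac\gamma2\vol K$. Apply
\ref{tools}(a) to the complement of these two sets. This gives
$\max_K|P|\leq Ce^{\eps k}\|P\|_{L^2(\mu)}$ for $P\in\C[\X]_k$, and therefore
$|h|_\Phi\leq\tau(h)\leq Ce^{\eps k}\|h\|$.

For the other inequality, let $\mathcal B$ be the Banach algebra of formal series
$\sum_kh_k$ with $h_k\in\F_k$ and finite norm $\sum_k\tau(h_k)$. If $\chi$ is a
character of $\mathcal B$ and $c=(\chi(X_1),\ldots,\chi(X_n))$, then
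$|h(c)|=|\chi(h)|\leq\tau(h)$ for every form $h$. So $\Phi(c)\leq1$, and the joint
spectrum of $X_1,\ldots,X_n$ lies in the open set $V=\{\Phi<e^\eps\}$. By
\ref{tools}(b) there is $C'$ with
\[
\tau(h)\leq C'\sup_V|h|=C'e^{\eps k}|h|_\Phi .
\]
Finally $\|h\|\leq\mu(K)^{1/2}\tau(h)$.
\end{proof}

The following proposition is the essential consequence of convexity.

\begin{prop}\label{noreal}
The set $\PP^{n-1}(\R)$ of real points of $\PP$ has $\omega$-measure zero.
\end{prop}
\begin{proof}
Let $x\in\R^n\setminus\{0\}$ be a point at which the norm $\Psi|_{\R^n}$ is
differentiable, with derivative $u$. Fix $R\geq1$. For $\xi,y\in\R^n$ tending to
zero, Lemma \ref{gauge} gives
\[
\Psi(x)+u(\xi)\leq\Phi(x+\xi+iy)\leq
\Psi(x)+u(\xi)+o(|\xi|+|y|)+\frac{\Psi(y)}{2R}.
\]
Since $R$ is arbitrary, $\Phi$ is differentiable at $x$ as a function on
$\C^n=\R^{2n}$. The points $x$ in question form a cone of full measure in $\R^n$.

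Put $m=n-1$ and identify a chart $\{c_i=1\}$ with $\C^m$. The restriction $\phi$
of $\log\Phi$ to this chart is plurisubharmonic and locally Lipschitz. We have just
seen that it is differentiable at Lebesgue almost every point of $\R^m$. Applying
\ref{tools}(c) to $\phi-\phi(w)$ gives $\omega(B(w,t))=O(t^m)$, locally uniformly
in $w$. So the restriction of $\omega$ to $\R^m$ is absolutely continuous with
respect to Lebesgue measure on $\R^m$.

If $\phi$ is differentiable at $w$, apply \ref{tools}(c) to $\phi$ minus its
tangent function at $w$. The tangent function is real affine, so subtracting it
does not change $dd^c\phi$. We get $\omega(B(w,t))=o(t^m)$. By the Lebesgue
differentiation theorem the density of $\omega|_{\R^m}$ vanishes almost everywhere.
\end{proof}

\section{Main Theorem}

We now construct large spaces of forms that are exponentially concentrated on a
given part of $\PP$, and insert them into Lemma \ref{conj}.

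\begin{Reminder}\label{BB}
Let $v:\PP\to\R$ be continuous. For $t\in\R$ let $\mathcal U_j(t)$ be the unit
ball in $\F_j$ of the norm
\[
|q|_t:=\max_\PP\,e^{-jtv}|q|/\Phi^j .
\]
Then the limit
\[
F(t):=\lim_{j\to\infty}\frac1{2jr_j}
\log\frac{\vol\mathcal U_j(t)}{\vol\mathcal U_j(0)}
\]
exists, and $F$ is differentiable at $0$ with $F'(0)=\int v\,d\omega$. This is
\cite[Theorems A and B]{BB} for the bundle $\mathcal O(1)$ on $\PP$ and the
continuous weights $\log\Phi+tv$. The equilibrium measure of $\log\Phi$ is $\omega$
because this weight is already plurisubharmonic.
\end{Reminder}

\begin{lem}\label{conc}
Let $\Omega\subseteq\PP$ be open and $\eps>0$. There is $\kappa>0$ such that for
all large $j$ there is a subspace $U_j\subseteq\F_j$ with
$\dim U_j\geq(\omega(\Omega)-3\eps)r_j$ and
\[
|q|/\Phi^j\leq e^{-\kappa j}|q|_\Phi\quad\text{on }\PP\setminus\Omega,
\text{ for all }q\in U_j .
\]
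\end{lem}
\begin{proof}
Choose a continuous $v:\PP\to[0,1]$ that vanishes outside $\Omega$ and has
$\int v\,d\omega>\omega(\Omega)-\eps$. By \ref{BB} we can fix $t>0$ with
$F(t)>t(\omega(\Omega)-\eps)$. Write $r=r_j$. Using Auerbach bases, choose
Hermitian norms $n_0,n_t$ on $\F_j$ with
\[
|q|_0\leq n_0(q)\leq r|q|_0,\qquad|q|_t\leq n_t(q)\leq r|q|_t .
\]
Let $e_1,\ldots,e_r$ be orthonormal for $n_0$ and orthogonal for $n_t$, and write
$n_t(e_i)=\exp(-\alpha_i)$. Comparing the volumes of the unit balls gives
\[
\sum_i\alpha_i=\tfrac12\log\frac{\vol\mathcal U_j(t)}{\vol\mathcal U_j(0)}
+O(r\log r)=jr\,(F(t)+o(1)).
\]
From $|q|_t\geq e^{-jt}|q|_0$ we get $\alpha_i\leq jt+\log r$. Let $U_j$ be spanned
by those $e_i$ for which $\alpha_i\geq\eps tj$. Then
\[
jr\,(F(t)+o(1))\leq(jt+\log r)\dim U_j+\eps tjr,
\]
which yields the bound on the dimension. For $q\in U_j$ we have
\[
|q|_t\leq n_t(q)\leq e^{-\eps tj}n_0(q)\leq re^{-\eps tj}|q|_\Phi .
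\]
Outside $\Omega$ we have $|q|/\Phi^j\leq|q|_t$, so we can take $\kappa=\eps t/2$.
\end{proof}

\begin{main}\label{mainthm}
If $\mu$ is positive on a convex body, then
$\displaystyle\liminf_{d\to\infty}\frac{\delta_d(\mu)}{r_d}\geq\frac12$.
\end{main}
\begin{proof}
Let $u,u'$ be real linear forms and put $z=u+iu'$, so that $\bar z=u-iu'$. At a
point $c=x+iy$ we have
\[
|z(c)|^2-|\bar z(c)|^2=4\bigl(u(y)u'(x)-u(x)u'(y)\bigr).
\]
If $c$ represents a nonreal point of $\PP$, then $x$ and $y$ are linearly
independent, and this expression is nonzero for almost all $(u,u')$. By Proposition
\ref{noreal} and Fubini's theorem we can choose $z$ with
$\omega(\{|z|=|\bar z|\})=0$. After exchanging $z$ and $\bar z$ if necessary, and
scaling, we have
\[
\omega(\{|\bar z|<|z|\})\geq\tfrac12\qquad\text{and}\qquad|\bar z|\leq\Phi .
\]

Let $0<\eps<\frac18$. For sufficiently small $\sigma\in(0,1)$ the open set
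\[
\Omega:=\{|\bar z|<e^{-\sigma}|z|\}\cap\{|z|>\sigma\Phi\}\subseteq\PP
\]
has $\omega(\Omega)>\frac12-\eps$. Take $\kappa$ and the spaces $U_j$ from Lemma
\ref{conc}, and choose $\theta\in(0,\eps)$ with
$\theta(\sigma-\log\sigma)\leq\kappa(1-\theta)$. For large $k=d+1$ put
$m=\lfloor\theta k\rfloor$ and $j=k-m$. Then
\begin{equation}\label{choice}
e^{-\kappa j}\leq e^{-\sigma m}\sigma^m .
\end{equation}

Let $q\in U_j$ with $|q|_\Phi=1$. The maximum of $|q|/\Phi^j$ is attained in
$\Omega$, so $|z^mq|_\Phi\geq\sigma^m$. On $\Omega$ we have
$|\bar z^mq|\leq e^{-\sigma m}|z^mq|$. Outside $\Omega$ we have
$|\bar z^mq|/\Phi^k\leq e^{-\kappa j}$. Together with \eqref{choice} this shows
\[
|\bar z^mq|_\Phi\leq e^{-\sigma m}|z^mq|_\Phi\qquad\text{for all }q\in U_j .
\]
Apply Lemma \ref{equiv} with $\sigma\theta/4$ in place of $\eps$. For large $k$ it
gives $\|\bar z^mq\|<\|z^mq\|$ for all $q\in U_j\setminus\{0\}$. By Lemma
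\ref{conj},
\[
\delta_d(\mu)\geq\dim U_j\geq\bigl(\tfrac12-4\eps\bigr)r_j .
\]
Finally $r_j/r_d\to(1-\theta)^{n-1}\geq(1-\eps)^{n-1}$, and $\eps$ was arbitrary.
\end{proof}

\begin{rem}
The first inequality of \eqref{eqchain} and Lemma \ref{conj} remain true, with the
same proofs, if $\hat L$ and $\ell$ are allowed to be complex. So Theorem \ref{A}
also holds for rules with complex nodes and weights. The next section does use
that $\ell$ is real.
\end{rem}

\section{Radial weights}

In this section $k=d+1$ and $z=X_1+iX_2$. A Hankel form defines a self-adjoint
operator on $\F_k$, and by \eqref{reform} we have to bound the multiplicity of its
eigenvalue $1$. We show that this eigenvalue forces almost as many eigenvalues
that are at most $-\frac13$, and almost as many again of smaller modulus.

\begin{prop}\label{third}
Let $1\leq m\leq k/2$. Suppose that for $t\in\{m,2m\}$ and all $g,h\in\F_{k-t}$
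\begin{equation}\label{hypo}
|\langle z^tg,\bar z^th\rangle|\leq\tfrac15\,\|\bar z^tg\|\,\|z^th\| .
\end{equation}
Then $\delta_d(\mu)\geq\frac23r_k-2m(r_k-r_{k-1})$.
\end{prop}
\begin{proof}
Put $\delta=\delta_d(\mu)$, and let $H(g,h)=\ell(g\bar h)$ attain the minimum in
\eqref{reform}. Write $H(g,h)=\langle Bg,h\rangle$ with $B$ self-adjoint. The
space $J=\ker(B-\mathrm{Id})$ has codimension $\delta$, and
\begin{equation}\label{onJ}
H(f,h)=\langle f,h\rangle\qquad\text{for }f\in J,\ h\in\F_k .
\end{equation}
For $g\in\F_{k-2m}$ we abbreviate
\[
g_+:=z^{2m}g,\quad g_0:=z^m\bar z^mg,\quad g_-:=\bar z^{2m}g,\quad
\nu:=\|g_+\|^2+\|g_-\|^2 .
\]
Apply \eqref{hypo} with $t=2m$ to the pair $(g,g)$, and with $t=m$ to the pair
$(\bar z^mg,z^mg)$. This shows that $|\langle g_+,g_-\rangle|$ and $\|g_0\|^2$ are
both at most $\frac15\|g_+\|\|g_-\|\leq\frac1{10}\nu$. Hence
\begin{equation}\label{sizes}
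\tfrac45\nu\leq\|g_+\pm g_-\|^2\leq\tfrac65\nu,\qquad\|g_0\|^2\leq\tfrac1{10}\nu .
\end{equation}
The two maps $g\mapsto g_+\pm g_-$ are injective.

\emph{Negative eigenvalues.} Let $G_1$ be the space of all $g$ with
$g_++2g_0+g_-\in J$. Its dimension is at least $r_{k-2m}-\delta$. The identity
$(z^{2m}-\bar z^{2m})^2=(z^m+\bar z^m)^2(z^m-\bar z^m)^2$ gives
\[
(g_+-g_-)\overline{(g_+-g_-)}=-(g_++2g_0+g_-)\overline{(g_+-2g_0+g_-)} .
\]
For $g\in G_1$ we apply $\ell$, use \eqref{onJ} and take real parts. By
\eqref{sizes} we obtain
\[
H(g_+-g_-,g_+-g_-)=4\|g_0\|^2-\|g_++g_-\|^2\leq-\tfrac25\nu
\leq-\tfrac13\|g_+-g_-\|^2 .
\]
By the min-max principle, $B$ has at least $\dim G_1$ eigenvalues in
$(-\infty,-\frac13]$.

\emph{Small eigenvalues.} Let $G_2$ be the space of all $g$ with
\[
g_0\in J,\qquad Bg_+\in z^m\F_{k-m},\qquad Bg_-\in\bar z^m\F_{k-m}.
\]
Its dimension is at least $r_{k-2m}-\delta-2(r_k-r_{k-m})$. Let $g\in G_2$ and
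$q\in\F_{k-m}$. Since $H$ is Hankel, \eqref{onJ} gives
\begin{align*}
\langle Bg_+,z^mq\rangle&=H(g_0,\bar z^mq)=\langle z^m(\bar z^mg),\bar z^mq\rangle,\\
\langle Bg_-,\bar z^mq\rangle&=H(g_0,z^mq)=\langle\bar z^m(z^mg),z^mq\rangle .
\end{align*}
By \eqref{hypo} the first number has modulus at most $\frac15\|g_-\|\|z^mq\|$, and
the second at most $\frac15\|g_+\|\|\bar z^mq\|$. Choose $q$ with $z^mq=Bg_+$ in
the first line and with $\bar z^mq=Bg_-$ in the second. We get
$\|Bg_\pm\|\leq\frac15\|g_\mp\|$, and therefore
\[
\|B(g_++g_-)\|^2\leq\tfrac2{25}\nu\leq\tfrac1{10}\|g_++g_-\|^2 .
\]
By the min-max principle for $B^2$, the operator $B$ has at least $\dim G_2$
eigenvalues of modulus at most $1/\sqrt{10}<\frac13$.

The two groups of eigenvalues are disjoint, and $B$ has exactly $\delta$
eigenvalues different from $1$. So $\delta\geq\dim G_1+\dim G_2$, which gives
\[
3\delta\geq2r_{k-2m}-2(r_k-r_{k-m})\geq2r_k-6m(r_k-r_{k-1}).
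\]
In the last step we used that $r_j-r_{j-1}$ is nondecreasing in $j$.
\end{proof}

\begin{lem}\label{basis}
Let $(v_\iota)$ be a family of forms such that the products $z^a\bar z^bv_\iota$
with $a,b\geq0$ are a basis of $\C[\X]$. Suppose that those of degree $k$ are
pairwise orthogonal. Put $k_\iota=k-\deg v_\iota$ and
$D_\iota(a)=\|z^a\bar z^{k_\iota-a}v_\iota\|^2$. If
\[
D_\iota(a)\leq\tfrac15\sqrt{D_\iota(a-t)D_\iota(a+t)}
\qquad\text{whenever }t\leq a\leq k_\iota-t,
\]
then \eqref{hypo} holds for this $t$.
\end{lem}
\begin{proof}
Let $g_{\iota,a}$ and $h_{\iota,a}$ be the coefficients of
$z^a\bar z^{k_\iota-t-a}v_\iota$ in $g$ and $h$. With all sums taken over $\iota$
and $t\leq a\leq k_\iota-t$, we have
\begin{gather*}
\langle z^tg,\bar z^th\rangle=\sum g_{\iota,a-t}\overline{h_{\iota,a}}\,D_\iota(a),\\
\|\bar z^tg\|^2\geq\sum|g_{\iota,a-t}|^2D_\iota(a-t),\qquad
\|z^th\|^2\geq\sum|h_{\iota,a}|^2D_\iota(a+t).
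\end{gather*}
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{teor}\label{radial}
For the measures (a) and (b) of Theorem \ref{B}, and $k=d+1$ with
$k\geq2\lceil\sqrt{2k}\,\rceil$, we have
\[
\delta_d(\mu)\geq\tfrac23r_k-2\lceil\sqrt{2k}\,\rceil(r_k-r_{k-1}).
\]
For the measures (c) we have $\liminf_{d\to\infty}\delta_d(\mu)/r_d\geq\frac23$.
\end{teor}
\begin{proof}
If $t\leq a$ and $a+t\leq k$, then
\[
\frac{a!^2}{(a-t)!\,(a+t)!}=\prod_{i=1}^t\Bigl(1-\frac t{a+i}\Bigr)\leq e^{-t^2/k}.
\]
Suppose that we have a basis as in Lemma \ref{basis} for which $D_\iota(a)$ is
$a!\,(k_\iota-a)!$ times a logarithmically convex function of $a$. Then
\begin{equation}\label{ratio}
D_\iota(a)\leq e^{-t^2/k}\sqrt{D_\iota(a-t)D_\iota(a+t)} .
\end{equation}
Since $e^{-2}<\frac15$, Proposition \ref{third} applies with
$m=\lceil\sqrt{2k}\,\rceil$. It remains to find such a basis for (a) and (b).

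(a) Here $P_{\X^\alpha}$ is a product of monic Hermite polynomials. So the
monomials of degree $k$ are orthogonal, with
$\|\X^\alpha\|^2=\pi^{n/2}2^{-k}\alpha!$. This is a multiple of the Fischer inner
product, which is invariant under unitary substitutions such as
$(X_1,X_2)\mapsto(z,\bar z)/\sqrt2$. Take as $v_\iota$ the monomials in
$X_3,\ldots,X_n$. Then the products are orthogonal, and $D_\iota(a)$ is a constant
multiple of $a!\,(k_\iota-a)!$.

(b) We use a standard product basis; see \cite{DX}. For $\beta>-1$ let
$P^\beta_{a,b}=z^a\bar z^b+(\text{lower terms})$ be the monic disc polynomials.
They are pairwise orthogonal for the weight $(1-z\bar z)^\beta$ on the unit disc,
with squared norms
\begin{equation}\label{disc}
\frac{\pi\,a!\,b!\,\Gamma(a+\beta+1)\Gamma(b+\beta+1)}
{(a+b+\beta+1)\,\Gamma(a+b+\beta+1)^2}.
\end{equation}
Put $Y=(X_3,\ldots,X_n)$. Let $(Q_\iota)$ be a basis of pairwise orthogonal
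polynomials for $(1-|Y|^2)^\lambda$ on the unit ball of $\R^{n-2}$, each orthogonal
to all polynomials of lower degree. For $n=2$ take only the constant $1$. If
$Q_\iota$ has degree $j$, then it has the parity of $j$. Hence
\[
\hat Q_\iota:=(1-z\bar z)^{j/2}\,Q_\iota\bigl(Y/\sqrt{1-z\bar z}\bigr)
\]
is a polynomial of degree $j$. Let $v_\iota$ be its leading form, and put
$\beta=\lambda+j+\frac{n-2}2$. The substitution $Y=\sqrt{1-z\bar z}\,Y'$ shows that
the polynomials $P^\beta_{a,b}\hat Q_\iota$ are pairwise orthogonal for $\mu$, and
that their squared norms are \eqref{disc} times a factor depending only on $\iota$.
For each $l$, exactly $s_l$ of them have degree at most $l$. So their leading forms
$z^a\bar z^bv_\iota$ are a basis as in Lemma \ref{basis}. For fixed $a+b=k_\iota$,
the expression \eqref{disc} has the required shape because $\Gamma$ is
logarithmically convex.

(c) The forms $z^a\bar z^{k-a}$ belong to different characters of the rotation
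group, so they are pairwise orthogonal. By Lemma \ref{equiv}, their norms for $\mu$
and for Lebesgue measure on the disc agree up to factors $e^{o(k)}$, uniformly in
$a$. Thus \eqref{ratio} holds for $\mu$ with an additional factor $e^{o(k)}$. Fix
$0<\eps<\frac12$ and put $m=\lceil\eps k\rceil$. For large $k$, Lemma \ref{basis}
and Proposition \ref{third} give $\delta_d(\mu)\geq\frac23(k+1)-2m$. As $r_d=k$ and
$\eps$ is arbitrary, the claim follows.
\end{proof}

\section{Examples}

\begin{ej}\label{square}
Let $\mu$ have the density $(1-x_1^2)^{-1/2}(1-x_2^2)^{-1/2}$ on $[-1,1]^2$. For
every $d$ there is a rule of degree $2d+1$ with $s_d+\lfloor\frac{d+1}2\rfloor$
nodes; see \cite{MP} and \cite[Theorem 6]{Xu18}. By \eqref{eqchain} we get
$\delta_d(\mu)\leq\frac12r_d$. So for $n=2$ neither inequality of Theorem \ref{A}
holds with a larger constant.
\end{ej}

\begin{ej}\label{deltoid}
There are weights with Gaussian quadrature rules of every odd degree on a compact
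region bounded by a parabola and two of its tangents \cite{SX}, and on the region
bounded by a deltoid \cite{LSX}. These weights are positive almost everywhere, and
$\delta_d(\mu)=0$ for all $d$. So Theorem \ref{A} fails without convexity. If we
add to such a measure any positive multiple of Lebesgue measure on the convex hull
of the region, however small, then the defect becomes at least $(\frac12-o(1))d$.
\end{ej}

\begin{ej}
Let $\mu$ be Lebesgue measure on the disc or the Gaussian measure on the plane. For
$d\geq9$, Theorem \ref{radial} and \eqref{eqchain} give
\[
N_d(\mu)\geq\binom{d+2}2+\frac23(d+2)-2\lceil\sqrt{2d+2}\,\rceil .
\]
M\"oller's bound for these measures is $\binom{d+2}2+\lfloor\frac{d+1}2\rfloor$.
Our bound is larger for all $d\geq320$, and the difference grows like $d/6$. We
have not tried to optimize the error term.
\end{ej}

\begin{rem}
We always have $\delta_d(\mu)\leq r_{d+1}=(1+o(1))r_d$. So Theorems \ref{A} and
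\ref{B} determine the defect asymptotically up to the factors $2$ and $\frac32$. We
do not know whether the constant $\frac12$ is attained for $n\geq3$, nor whether
$\delta_d(\mu)/r_d$ tends to $1$ for the ball.
\end{rem}

\end{document}
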